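# Limit laws for the best over-relaxation of the Neumann series iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Trogdon found a limit law, on the scale $n^\alpha\log n$, for the halting time of the Neumann series iteration when the smallest eigenvalue of $I-A$ has order $n^{-\alpha}$. We determine how far this time can be reduced by successive over-relaxation with the best constant parameter, chosen after the matrix is seen. We assume Haar eigenvectors, $\alpha\ge1$, and regularity conditions on the eigenvalues that hold in both of their examples. For $\alpha=1$ the least halting time has an explicit limit law on the scale $n^{1/2}(\log n)^{3/2}$. For $\alpha>1$ it has a positive limit on the scale $n^{\alpha-1/2}\log n$. This limit is described by a random compact operator and is not determined by the eigenvalues of $A$.

## 1. Introduction

Every convergent splitting of a matrix gives a Neumann series for its inverse, and a classical way to speed up the series is to change the splitting. Successive over-relaxation (SOR) does this with essentially no extra work per step. Young [You54] found the best relaxation parameter for consistently ordered matrices, where it reduces the iteration count to roughly its square root. Dense random matrices are not consistently ordered. For general positive definite matrices, the upper bounds of Oswald [Osw94] and Oswald and Zhou [OZ17] are linear in the condition number. The lower bounds of Sun and Ye [SY16] for the Gauss–Seidel method concern specially constructed matrices.

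Zhang and Trogdon [ZT19] studied the plain series for $(I-A)\mathbf x=\mathbf b$, with $A$ random and Hermitian. Suppose $n^\alpha\lambda_{\min}(I-A)\to X$ in distribution, with a similar condition at the other edge. They proved that the halting time for the worst unit vector $\mathbf b$, divided by $\alpha n^\alpha\log n$, converges to $1/X$.

In this paper we prove a lower bound on the halting time of SOR that holds for all relaxation parameters at once, and we show that it is attained, including the constant. For the two ensembles of [ZT19], the asymptotics in distribution are as follows.

| Ensemble | Plain series [ZT19] | Best over-relaxation |
|---|---|---|
| Independent uniform eigenvalues | $X^{-1}\,n\log n$ | $(72X)^{-1/2}\,n^{1/2}(\log n)^{3/2}$ |
| Jacobi unitary ensemble | $2X^{-1}\,n^2\log n$ | $\sqrt{2/3}\;\Theta_*\,n^{3/2}\log n$ |

The random variable $\Theta_*\in(0,\infty)$ is built from the Bessel point process and an independent infinite Gaussian matrix. The lower bounds concern SOR with the given ordering and a parameter that is constant during the run. They do not apply to nonstationary methods such as conjugate gradients.

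Halting times on random data are often universal [DMOT14] or asymptotically deterministic [DT19, PMPP20]. In [ZT19] the limit depends on one extreme eigenvalue. Our results show where that principle ends: it survives optimal relaxation when $\alpha=1$, but for $\alpha>1$ the eigenvectors contribute at leading order.

Section 2 describes the iteration and its halting time. Section 3 states the theorems and applies them to the two ensembles. Section 4 contains the proofs. Appendix A gives cruder bounds that need no assumption at the edge.

## 2. The algorithm

### 2.1. The over-relaxed iteration

Let $A$ be real symmetric or complex Hermitian with eigenvalues in $(-1,1)$. Write
$$H=I-A=Q\Lambda Q^*=D+L+L^*,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad 0<\lambda_1\le\dots\le\lambda_n<2,$$
where $Q$ is unitary, $D$ is diagonal and $L$ is strictly lower triangular. Note that the $\lambda_j$ are the eigenvalues of $H$.

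**Definition 2.1.** For $0<\omega<2$, put $G_\omega=I-(D/\omega+L)^{-1}H$. The SOR iterates, started from zero, are the partial sums
$$\mathbf x_k=\sum_{i=0}^{k-1}G_\omega^i\,(D/\omega+L)^{-1}\mathbf b .$$

Other real values of $\omega$ do not give a convergent series, since $\det G_\omega=(1-\omega)^n$.

We use the classical representation of $G_\omega$ as a Cayley transform. Set
$$\gamma=\frac2\omega-1,\qquad \hat D=Q^*DQ,\qquad S=Q^*(L-L^*)Q,\qquad Z=\Lambda^{-1/2}(\gamma\hat D+S)\Lambda^{-1/2}.$$
Since $2(D/\omega+L)=H+\gamma D+L-L^*$,
$$G:=\Lambda^{1/2}Q^*G_\omega Q\Lambda^{-1/2}=(Z-I)(Z+I)^{-1}.$$
The Hermitian part of $Z$ is positive definite, so $\|G\|<1$. An eigenvalue $z$ of $Z$ gives the eigenvalue $\mu(z)=(z-1)/(z+1)$ of $G$, and
$$|\mu(z)|^2=1-\frac2{t(z)},\qquad t(z):=\frac{|z+1|^2}{2\operatorname{Re}z}.\tag{2.1}$$

### 2.2. Halting criterion

The error after $k$ steps is $G_\omega^kH^{-1}\mathbf b$. Its largest norm over unit vectors $\mathbf b$ is
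$$\|G_\omega^kH^{-1}\|=\|\Lambda^{-1/2}G^k\Lambda^{-1/2}\|.\tag{2.2}$$

**Definition 2.2.** For $\epsilon>0$, let
$$K_\epsilon(\omega)=\min\{k:\|G_\omega^jH^{-1}\|<\epsilon\text{ for all }j\ge k\},\qquad K_\epsilon^{\rm opt}=\min_{0<\omega<2}K_\epsilon(\omega).$$

With $A$ in place of $G_\omega$, the norm decreases in $j$ and this is the halting time $K_\epsilon$ of [ZT19]. The error of SOR can oscillate, so we require it to stay below the tolerance. Remark 2 shows that the first time it falls below the tolerance has the same order.

## 3. Results

### 3.1. Main theorems

From now on, $Q$ is Haar distributed on $O(n)$ (the real case) or $U(n)$ (the complex case) and is independent of $\Lambda$. Put
$$m=\frac1n\sum_j\lambda_j,\qquad \sigma_n^2=\frac1n\sum_j(\lambda_j-m)^2,\qquad g(s)=\frac1n\sum_{j>s}\frac1{\lambda_j},\qquad g=g(0).$$
In both theorems $\epsilon>0$ is fixed, and we assume that $\sigma_n$ converges in probability to a constant $\sigma>0$. We write $\tau=\sigma/\sqrt3$. Note that $m\ge\sigma_n^2/2$.

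**Theorem 3.1.** *Suppose that $n\lambda_1\to X$ in distribution with $0<X<\infty$, that $\max_j j/(n\lambda_j)$ is tight, and that $g/\log n$ converges in probability to a constant $\rho>0$. Then*
$$\frac{K_\epsilon^{\rm opt}}{n^{1/2}(\log n)^{3/2}}\to\sqrt{\frac{\sigma^2\rho}{12X}}$$
*in distribution. The same limit holds for the parameter given by $\gamma=(2\sigma_n/m)\sqrt{g\lambda_1/3}$.*

**Definition 3.1.** Let $P\ge0$ and $B=-B^*$ be compact operators on a complex Hilbert space. For $0<c<\infty$, set
$$\Theta(c)=\sup\left\{\frac{|w|^2}{2\operatorname{Re}w}: w\ne0\text{ is an eigenvalue of }cP+B\right\},\qquad \Theta_*=\inf_{c>0}\Theta(c).$$
An empty supremum is $0$, and the ratio is $\infty$ if $\operatorname{Re}w=0$. We also put $\Theta(0)=\Theta(\infty)=\infty$.

Let $\Gamma_{ij}=(\xi_{ij}-\overline{\xi_{ji}})/\sqrt2$ for $i,j\ge1$. Here the $\xi_{ij}$ are independent standard normal variables, real or complex according to the case.

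**Theorem 3.2.** *Let $\alpha>1$. Suppose that $(1/(n^\alpha\lambda_j))_j$, padded with zeros, converges in distribution in $\ell^1$ to a sequence $(p_j)$ with all $p_j>0$. Form $\Theta$ from*
$$P=\operatorname{diag}(p_j),\qquad B=P^{1/2}\Gamma P^{1/2},$$
*with $\Gamma$ independent of $P$. Then*
$$\frac{K_\epsilon^{\rm opt}}{\alpha\,n^{\alpha-1/2}\log n}\to\tau\,\Theta_*$$
*in distribution, and $0<\Theta_*<\infty$ almost surely. Conditionally on $P$, the variable $\Theta_*$ is not constant. For the parameter $\gamma=c\tau/(m\sqrt n)$ with $c>0$ fixed, the corresponding limit is $\tau\Theta(c)<\infty$.*

**Remark 1.** In the setting of Theorem 3.1, each eigenvector near the edge turns out to couple to its own partner vector, which is spread over the whole spectrum. This produces $2\times2$ blocks like those in Young's theory, although the matrix has no special ordering. The proof uses that $\tau^2\rho\log n$ is large, so we expect slow convergence. For $\alpha>1$ the eigenvectors near the edge couple to one another, through $\Gamma$.

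### 3.2. Two examples

#### 3.2.1. Independent uniform eigenvalues

Let the eigenvalues of $A$ be independent and uniform on $(-1,1)$. Then $\sigma^2=1/3$, and $n\lambda_1$ converges to an exponential variable $X$ of rate $1/2$ [ZT19].

For the empirical distribution function $F_n$ of a uniform sample on $(0,1)$, Daniels [Dan45] showed that $\mathbb P(\sup_x F_n(x)/x\ge u)=1/u$ for $u\ge1$. This gives the required tightness.

With probability tending to one, no eigenvalue of $H$ is below $1/(n\sqrt{\log n})$. With such terms deleted, $g$ has mean $(\frac12+o(1))\log n$ and variance $O(\sqrt{\log n})$. Hence $\rho=1/2$, and
$$\frac{K_\epsilon^{\rm opt}}{n^{1/2}(\log n)^{3/2}}\to\frac1{\sqrt{72X}}.$$
The limit has distribution function $\exp(-1/(144x^2))$ for $x>0$.

#### 3.2.2. Jacobi unitary ensemble

Let $A$ be drawn from the Jacobi unitary ensemble with fixed nonnegative exponents. Its empirical spectral distribution converges to the arcsine law, so $\sigma^2=1/2$. The points $2n^2\lambda_j$ converge to a Bessel point process [KV02], which has infinitely many points, all positive.

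The uniform bound for orthonormal Jacobi polynomials [NEM94] shows that the one-point density of the eigenvalues of $A$ is at most $Cn(1-x^2)^{-1/2}$. Thus the terms $1/(n^2\lambda_j)$ that are smaller than $\delta$ have expected sum $O(\sqrt\delta+1/n)$. The convergence therefore holds in $\ell^1$. Theorem 3.2 applies with $\alpha=2$ and $\tau=1/\sqrt6$, giving the second row of the table.

## 4. Lemmas and the proofs of Theorems 3.1 and 3.2

We first reduce the halting time to a limiting operator by a deterministic argument. We then estimate $S$ and identify the operator. Constants $C$ may change from line to line.

The first lemma is a discrete form of the Gearhart–Prüss argument; compare [HS10]. It uses the identity
$$(z-Z)^{-1}=\frac{I}{z+1}+\frac{2}{(z+1)^2}(\mu(z)-G)^{-1}.\tag{4.1}$$

**Lemma 4.1.** *Let $T\ge4$. Suppose that every eigenvalue of $Z$ satisfies $t(z)<T$, and that $|z+1|^2\|(z-Z)^{-1}\|\le C_1T$ on the circle $t(z)=T$. Then $\|G^k\|\le Ce^{-k/T}$ for all $k$, with $C$ depending only on $C_1$.*

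*Proof.* Let $r^2=1-2/T$. On the circle we have $|z+1|\le2T$, so (4.1) gives $\|(\mu-G)^{-1}\|\le CT$ for $|\mu|=r$. For a unit vector $y$ and $s\ge r$, Parseval's identity reads
$$\frac1{2\pi}\int_0^{2\pi}\|(se^{i\phi}-G)^{-1}y\|^2\,d\phi=\sum_{j\ge0}s^{-2j-2}\|G^jy\|^2 .$$
At $s=1/r$ this is at most $T/2$. Since $1/r-r\le3/T$, the resolvent identity bounds it by $CT$ at $s=r$.

For $k\ge T$, keep only the terms with $k-T\le j\le k$. There are at least $T$ of them. Each is at least $r^{-2k}\|G^ky\|^2/16$, because $G$ is a contraction and $r^{2T}\ge1/16$. Hence $\|G^k\|\le Cr^k\le Ce^{-k/T}$. For $k<T$, use $\|G\|\le1$. ∎

**Lemma 4.2.** *Let pairs $(P_n,B_n)$ as in Definition 3.1 converge in norm to $(P,B)$, with $P\neq0$ and $B\ne0$. Let $c_n\to c\in[0,\infty]$. Then*
$$\liminf_n\Theta(c_n;P_n,B_n)\ge\Theta(c;P,B).$$
*If $c\in\{0,\infty\}$, then $c_nP_n+B_n$ has eigenvalues $w_n$ with $\liminf|w_n|/(1+c_n)>0$ and $|w_n|^2/\operatorname{Re}w_n\to\infty$. In particular, the infimum $\Theta_*$ is attained and is lower semicontinuous at $(P,B)$.*

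*Proof.* A nonzero eigenvalue of a compact operator is isolated. By continuity of Riesz projections, it is a limit of eigenvalues of any approximating sequence in norm. This settles $0<c<\infty$.

If $c=0$, the operators converge to $B$, which has a nonzero imaginary eigenvalue. If $c=\infty$, the operators divided by $c_n$ converge to $P$, which has a positive eigenvalue. The last assertion follows from compactness of $[0,\infty]$. ∎

Now consider a deterministic sequence of matrices $H$, and a scale $N=N_n$ with $\log N\sim(\alpha-\frac12)\log n$, where $\alpha\ge1$. Put
$$R_n=(n^\alpha\Lambda)^{-1/2},\qquad B_n=\frac{\Lambda^{-1/2}S\Lambda^{-1/2}}N,\qquad c_n=\frac{\gamma mn^\alpha}N,$$
so that
$$W_n:=Z/N=c_nR_n(\hat D/m)R_n+B_n.$$

**Definition 4.1.** A *slow sequence at level $\theta>0$* consists of numbers $z=z_n$ and unit vectors $y=y_n\in\mathbb C^n$, defined along a subsequence, such that with $s=|z+1|$,
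$$s=o(N),\qquad 0\le\operatorname{Re}z\le\frac{s^2}{2\theta N},\qquad\|(Z-z)y\|=o(s^2/N).$$

These are the approximate eigenvalues that could delay halting without being visible in a norm limit of $W_n$. If $c_n\to c\in(0,\infty)$ and $\|D/m-I\|\to0$, then taking the real part of $y^*(Z-z)y$ shows that a slow sequence satisfies
$$N^2\|R_ny\|^2\le\Big(\frac1{2c\theta}+o(1)\Big)s^2.\tag{4.2}$$

**Proposition 4.1.** *Suppose that $1/m$ and $\|S\|$ are bounded, that $\|D/m-I\|\to0$, and that the following hold.*

1. *After each $\mathbb C^n$ is embedded isometrically in a fixed Hilbert space and operators are extended by zero, $R_n\to R\ne0$ and $B_n\to B\ne0$ in norm.*
2. *With $P=R^2$, the supremum $\Theta(c)$ is finite and attained at an eigenvalue for every $0<c<\infty$.*
3. *Whenever $c_n\to c\in(0,\infty)$, there is no slow sequence at any level $\theta>\Theta(c)$.*

*Then, for any parameters with $c_n\to c\in[0,\infty]$,*
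$$\frac{K_\epsilon(\omega)}{\alpha N\log n}\to\Theta(c).$$
*Moreover $K_\epsilon^{\rm opt}/(\alpha N\log n)\to\Theta_*\in(0,\infty)$.*

*Proof.* The last statement follows from the first by Lemma 4.2, assumption 2 and compactness of $[0,\infty]$.

*Step 1: $c\in\{0,\infty\}$.* Take eigenvalues $w_n$ of $W_n$ from Lemma 4.2, and unit vectors $v$ with $(\gamma\hat D+S)v=Nw_n\Lambda v$. Since $\gamma=o(c_n)$, we have $\|\Lambda v\|=O(1/N)$. The vector $Qv$ is an eigenvector of $G_\omega$. Testing on $HQv$ gives
$$\|G_\omega^kH^{-1}\|\ge C^{-1}N\,|\mu(Nw_n)|^k\qquad\text{for all }k.\tag{4.3}$$
Since $t(Nw_n)/N\to\infty$, it follows from (2.1) that $K_\epsilon(\omega)/(N\log n)\to\infty$.

*Step 2: the upper bound for $0<c<\infty$.* Now $W_n\to W=cP+B$. Fix $\theta>\Theta(c)$. We claim that Lemma 4.1 applies for large $n$, with $T=\theta N$ and $C_1$ independent of $n$.

If not, then along a subsequence there are $z=O(N)$ with $t(z)\ge T$ and unit vectors $y$ with $\|(Z-z)y\|=o(|z+1|^2/N)$. We may assume $z/N\to w$. If $w=0$, we have a slow sequence. If $w\ne0$, then $w$ is an eigenvalue of $W$ with $|w|^2\ge2\theta\operatorname{Re}w$. Both are impossible. Hence
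$$\|G^k\|\le C_\theta\, e^{-k/(\theta N)}.\tag{4.4}$$
Since $1/\lambda_1=O(n^\alpha)$, (2.2) gives $K_\epsilon(\omega)\le\theta N(\alpha\log n+O(1))$.

*Step 3: the lower bound for $0<c<\infty$.* Let $w_0$ attain $\Theta(c)$, so that $\operatorname{Re}w_0>0$. Let $\mathcal C$ be a small circle around $w_0$ that separates it from the rest of the spectrum of $W$. The resolvent set of $W$ is connected. We can therefore choose a bounded domain $\Omega$, with closure in that set, which contains $\mathcal C$ and the disc $\mathcal D=\{|w+1|\le1/2\}$.

Put $k=K_\epsilon(\omega)$ and
$$\Phi(w)=R_nG^k(w-W_n)^{-1}R_n.$$
For large $n$, this function is analytic on $\Omega$, and $\|\Phi\|\le C_\theta e^{-k/(\theta N)}$ there by (4.4).

For $w\in\mathcal D$ we have $|\mu(Nw)|\ge1+1/(CN)$. So (4.1) expresses $(w-W_n)^{-1}$ on $\mathbb C^n$ as a power series in $G$ whose coefficients have bounded absolute sum. Since $\|R_nG^jR_n\|<\epsilon n^{-\alpha}$ for all $j\ge k$, we get $\|\Phi\|\le Cn^{-\alpha}$ on $\mathcal D$.

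We may assume $n^{-\alpha}\le e^{-k/(\theta N)}$, since otherwise the lower bound already holds. The two-constants theorem for the subharmonic function $\log\|\Phi\|$ then gives
$$\max_{\mathcal C}\|\Phi\|\le C_\theta\,n^{-\alpha\kappa}\,e^{-(1-\kappa)k/(\theta N)},\tag{4.5}$$
where $\kappa\in(0,1)$ depends only on $\Omega$, $\mathcal C$ and $\mathcal D$.

Let $\Pi_n\to\Pi$ be the Riesz projections of $W_n$ and $W$ for $\mathcal C$. We claim that, for large $n$,
$$\|G^k\Pi_n\|\le C\max_{\mathcal C}\|\Phi\|.\tag{4.6}$$
Suppose not. Since $\Pi$ has finite rank, we may pass to a subsequence on which $\max_{\mathcal C}\|\Phi\|=o(\|G^k\Pi_n\|)$ and $G^k\Pi_n/\|G^k\Pi_n\|$ converges. Its limit $F=\Pi F\Pi$ has norm one and commutes with $W$. Integrating $w^{i+j}\Phi(w)$ over $\mathcal C$ gives
$$RW^iFW^jR=0\qquad(i,j\ge0).$$

We now use the eigenvector test for observability from control theory. If $y\in\operatorname{ran}\Pi$ and $RW^iy=0$ for all $i$, then $y=0$. Otherwise the span of the $W^iy$ would contain a unit eigenvector $u$ for $w_0$ with $Ru=0$, and then $\operatorname{Re}w_0=c\|Ru\|^2=0$. It follows that $FW^jR=0$ for all $j$. The same argument for $W^*$ gives $F^*=0$, a contradiction. This proves (4.6).

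Finally, $W_n$ has eigenvalues $w_n\to w_0$, so
$$\|G^k\Pi_n\|\ge|\mu(Nw_n)|^k=\exp\Big(-\frac{(1+o(1))k}{\Theta(c)N}\Big).$$
Together with (4.5) and (4.6), this yields
$$\frac kN\Big(\frac{1+o(1)}{\Theta(c)}-\frac{1-\kappa}\theta\Big)\ge\kappa\alpha\log n-C_\theta.$$
Let $n\to\infty$, and then let $\theta\downarrow\Theta(c)$. ∎

**Remark 2.** The bound (4.3) also holds for the eigenvalues $w_n\to w_0$. Hence, uniformly in $\omega$, the *first* $k$ with $\|G_\omega^kH^{-1}\|<\epsilon$ is at least $(1-\frac1{2\alpha}-o(1))K_\epsilon^{\rm opt}$.

We turn to the matrix $S$. In the remaining lemmas $\Lambda$ is deterministic. We use two facts about Haar measure on $SO(n)$ and $U(n)$ [Mec19, Chapter 5]. If $f$ is $1$-Lipschitz for the Frobenius norm, then
$$\mathbb P(|f-\mathbb Ef|>u)\le Ce^{-nu^2/C}.\tag{4.7}$$
For smooth $f$, the Poincaré inequality $\operatorname{Var}f\le(C/n)\,\mathbb E\|\nabla f\|^2$ holds. Each function to which we apply these facts is unchanged by negating a suitable row or column of $Q$, so they also apply on $O(n)$.

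Let $S^{[k]}$ be the leading $k\times k$ block of $S$, and put
$$M=\max_{1\le k\le n}\sqrt{n/k}\,\|S^{[k]}\|.$$
In particular, $\|S\|\le M$.

**Lemma 4.3.** *Uniformly in $\Lambda$, the variables $M$ are tight and $\|D-mI\|\to0$ in probability. There is a $C$-Lipschitz matrix function $\tilde S$ of $Q$ that equals $S$ with probability at least $1-Ce^{-n}$.*

*Proof.* The maps $Q\mapsto H$ and $Q\mapsto L-L^*$ are $4$-Lipschitz, and $\mathbb EH=mI$. The claim about $D$ follows from (4.7) and a union bound. Applying (4.7) to $x^*(L-L^*)y$, with $x,y$ in a $1/4$-net of the sphere, gives $\mathbb P(\|L-L^*\|>C_0)\le Ce^{-n}$ for an absolute constant $C_0$.

Let $\pi$ be the nearest-point projection, in the Frobenius norm, onto the skew-Hermitian matrices of operator norm at most $C_0$. It is $1$-Lipschitz and odd, and it commutes with unitary conjugation. Thus
$$\tilde S=\pi(S)=Q^*\pi(L-L^*)Q$$
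is $(4+2C_0)$-Lipschitz. It is unchanged by negating a row of $Q$.

Reversing the order of the rows of $Q$ changes $S$ to $-S$, so $\mathbb E\tilde S=0$. A net in dimension $k$ now gives
$$\mathbb P\big(\|\tilde S^{[k]}\|>u\sqrt{k/n}\big)\le C^ke^{-ku^2/C}.$$
Summing over $k$ proves tightness. ∎

**Lemma 4.4.** *For $v\in\mathbb C^n$ and $1\le r\le n$, with $S^{[0]}=0$,*
$$|v^*Sv|\le\|S^{[r-1]}\|\,\|v\|^2+4M\sqrt{g(r/2)}\,\|v\|\,\|\Lambda^{1/2}v\|.$$

*Proof.* Start with the coordinates of index less than $r$, and add the blocks $I_q=[2^qr,2^{q+1}r)$ for $q=0,1,\dots$ one at a time. Adding $I_q$ changes the quadratic form by at most $2M\sqrt{2^{q+1}r/n}\,\|v\|\|v_{I_q}\|$. Now apply the Cauchy–Schwarz inequality, using
$$\sum_q\lambda_{2^qr}\|v_{I_q}\|^2\le\|\Lambda^{1/2}v\|^2,\qquad\sum_q\frac{2^qr}{\lambda_{2^qr}}\le2\sum_{j>r/2}\frac1{\lambda_j}.\qquad∎$$

The next lemma is the source of the constant $\tau$.

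**Lemma 4.5.** *Fix $r$, and let $\mathcal I$ be a set of $r$ indices. Let $\mathcal F$ be generated by the columns $u_i$, $i\in\mathcal I$, of $Q$. For $i,j\in\mathcal I$ we can write $S_{ij}=S'_{ij}+S''_{ij}$ so that the following hold, uniformly in $\Lambda$ and $\mathcal I$.*

1. *$S'_{ij}$ is $\mathcal F$-measurable, and $n\mathbb E|S'_{ij}|^2\le C(\lambda_i-\lambda_j)^2+o(1)$.*
2. *$\mathbb E[S''_{ij}\mid\mathcal F]=0$ and $n\mathbb E|S''_{ij}|^2=\sigma_n^2/3+o(1)$, except that $S''_{ii}=0$ in the real case.*
3. *If $\sigma_n\to\sigma>0$, the conditional law of $\sqrt n\,(S''_{ij})$ converges in probability to the law of $\tau\Gamma^{[r]}$.*

*Proof.* The entries of $L-L^*$ are $\operatorname{sgn}(a-b)H_{ab}$. Write
$$\operatorname{sgn}(a-b)=\frac{2(a-b)}n+\varphi(a-b),$$
where $\varphi$ is odd and $n$-periodic, with $\varphi(d)=1-2d/n$ for $0<d<n$. Over a period, $\varphi$ has mean zero and $\varphi^2$ has mean $1/3+o(1)$. With $E=\operatorname{diag}(2a/n)_{a\le n}$, we obtain
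$$S_{ij}=(\lambda_j-\lambda_i)\,u_i^*Eu_j+\operatorname{tr}(HF_{ij}),\qquad(F_{ij})_{ba}=\varphi(a-b)\,\overline{u_i(a)}\,u_j(b).$$
Here $\operatorname{tr}F_{ij}=0$, $F_{ij}^*=-F_{ji}$ and $\|F_{ij}\|_F\le1$. For $i\ne j$, (4.7) gives $\mathbb E|u_i^*Eu_j|^2\le C/n$.

Let $\zeta$ be the maximum of
$$\Big|\sum_af(a-b)\big(\overline{u_i(a)}u_j(a)-\delta_{ij}/n\big)\Big|$$
over $f\in\{\varphi,\varphi^2\}$, $b\le n$ and $i,j\in\mathcal I$. By (4.7), $\mathbb E\zeta^2=O(\log n/n)$. For indices in $\mathcal I$, direct substitution gives
$$\|F_{ij}u_l\|\le\zeta,\qquad\operatorname{tr}(F_{ij}F_{kl}^*)=\tfrac13\delta_{ik}\delta_{jl}+O(\zeta)+o(1).\tag{4.8}$$

The function
$$u_l^*F_{ij}u_l=\sum_{a,b}\varphi(a-b)\,\overline{u_i(a)}u_l(a)\,\overline{u_l(b)}u_j(b)$$
changes sign when the rows of $Q$ are reversed, so it has mean zero. Its derivative with respect to each of the four vector factors has norm at most $\zeta$. By the Poincaré inequality, its second moment is $O(\log n/n^2)$.

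Let $m'$ be the mean of the $\lambda_l$ with $l\notin\mathcal I$, and put $Y=\sum_{l\notin\mathcal I}(\lambda_l-m')u_lu_l^*$. Since $F_{ij}$ is traceless, we may take
$$S'_{ij}=(\lambda_j-\lambda_i)\,u_i^*Eu_j+\sum_{l\in\mathcal I}(\lambda_l-m')\,u_l^*F_{ij}u_l,\qquad S''_{ij}=\operatorname{tr}(YF_{ij}).$$
This proves part 1.

Given $\mathcal F$, the matrix $Y$ is a Haar conjugate of a fixed traceless matrix on the orthogonal complement of the chosen columns. It has mean zero, $\|Y\|\le2$ and $\|Y\|_F^2=n\sigma_n^2+O(1)$. Conjugation acts irreducibly on the traceless self-adjoint matrices, so the covariance of $Y$ on that space is scalar. The scalar is $(2\sigma_n^2/\beta+o(1))/n$, where $\beta=1$ in the real case and $\beta=2$ in the complex case.

By [MM17, Theorems 1 and 2], any $d$ orthonormal coordinates of $Y$ in that space, once standardized, are within Wasserstein distance $Cd\sqrt n\,\|Y\|^2/\|Y\|_F^2$ of a standard normal vector.

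In $S''_{ij}$ we may compress $F_{ij}$ to the orthogonal complement and remove its trace. By (4.8), this changes $F_{ij}$ by $O(\zeta)$ in the Frobenius norm. In the complex case, (4.8) then gives the covariances of $\tau\Gamma^{[r]}$. In the real case only the symmetric parts $(F_{ij}-F_{ji})/2$ contribute. For $i<j$ these are asymptotically orthogonal with squared norm $1/6$, which again gives the covariances of $\tau\Gamma^{[r]}$. Parts 2 and 3 follow. ∎

For $1\le k<n$, let $J_k$ be the block of $\Lambda^{-1/2}S$ with rows $j>k$ and columns $i\le k$.

**Lemma 4.6.** *Suppose that $\sigma_n\to\sigma>0$, that $g/\log n\to\rho>0$, and that $n\lambda_j\ge j/C$ for all $j$. Put $\nu=\tau^2\rho\log n$. Then, in probability,*
$$\max_k\|J_k\|^2/\nu\to1,\qquad J_r^*J_r/\nu\to I\quad\text{for each fixed }r.$$

*Proof.* We may replace $S$ by $\tilde S$. This changes the second moments of the entries by $O(ne^{-n})$. Let $x$ be a unit vector. Negating one column of $Q$ shows that the cross terms in $\mathbb E\|J_kx\|^2$ vanish. Since $(\lambda_i-\lambda_j)^2/\lambda_j\le2$ for $i<j$, Lemma 4.5 gives
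$$\mathbb E\|J_kx\|^2=(\tau^2+o(1))\,g(k)+O(1)$$
uniformly in $k$ and $x$. This is at most $(1+o(1))\nu$. For fixed $k$ it is asymptotic to $\nu$, because $g-g(k)=O(1)$.

The function $\|J_kx\|$ is $C\lambda_{k+1}^{-1/2}$-Lipschitz. By (4.7), it deviates from its mean by more than $u$ with probability at most $Ce^{-ku^2/C}$. The second claim follows by polarization.

For the first claim, fix $\delta\in(0,1)$, and take $u=\delta\sqrt\nu$ and a $\delta$-net of the sphere for each $k$. The total failure probability is at most
$$C\sum_{k\ge1}(3/\delta)^{2k}e^{-k\delta^2\nu/C}\to0.$$
Outside this event, $\max_k\|J_k\|\le(1+\delta+o(1))\sqrt\nu/(1-\delta)$. The matching lower bound comes from $k=1$. ∎

In both proofs below it is enough to argue along subsequences. By Skorokhod's representation theorem and conditioning on $\Lambda$, we may assume that the eigenvalues are deterministic and satisfy the hypotheses as ordinary limits and bounds. A second application of that theorem couples the matrices $Q$ so that $M$ is bounded and the limits we use hold almost surely. It then remains to check assumptions 1–3 of Proposition 4.1.

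*Proof of Theorem 3.1.* Take $\alpha=1$ and $N=\sqrt{n\nu}$. Since $1/(n\lambda_j)\le C/j$, we may assume that $1/(n\lambda_j)\to p_j$ uniformly in $j$, with $p_1=1/X$. Choose $r=r_n\to\infty$ so slowly that $r=o(\nu)$ and $\|J_r^*J_r/\nu-I\|\to0$.

Split $B_n$ into blocks at the index $r$. The upper left block has norm at most $M\sqrt{r/\nu}/(n\lambda_1)\to0$. By Lemma 4.4, used with $r=1$, the lower right block has norm at most $4M\sqrt{g/\lambda_{r_n+1}}/N\to0$. The lower left block is $(J_r/\sqrt\nu)R_n^{[r]}$.

Let $V$ be the isometry in the polar decomposition of $J_r$. Embed $\mathbb C^n$ in $\ell^2\oplus\ell^2\oplus\ell^2$ by sending $e_j$ to $(e_j,0,0)$ and $Ve_j$ to $(0,e_j,0)$ for $j\le r$. Send their orthogonal complement into the third summand. Then assumption 1 holds, and
$$cP+B\cong\bigoplus_{j\ge1}\begin{pmatrix}cp_j&-\sqrt{p_j}\\ \sqrt{p_j}&0\end{pmatrix}\oplus0.$$
The eigenvalues of the $j$th block solve $w^2-cp_jw+p_j=0$. A nonreal root has $|w|^2/(2\operatorname{Re}w)=1/c$. When the roots are real and $p_j>0$, the larger one is at least $2/c$ and increases with $p_j$. So the first block attains the supremum, and
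$$\Theta(c)=\begin{cases}1/c,&c\le2\sqrt X,\\[2pt]\dfrac{c+\sqrt{c^2-4X}}{4X},&c\ge2\sqrt X.\end{cases}$$
This proves assumption 2. It also shows that $\Theta(c)\ge1/c$ and $\Theta_*=1/(2\sqrt X)$.

For assumption 3, suppose $(z,y)$ is a slow sequence at a level $\theta>1/c$. Put $v=\Lambda^{-1/2}y$. Then (4.2) reads
$$\nu\|v\|^2\le\Big(\frac1{2c\theta}+o(1)\Big)s^2.\tag{4.9}$$
Since $\|v\|^2\ge1/2$, we have $s\to\infty$ and $|z|\sim s$.

Let $k$ be the number of eigenvalues not exceeding $\lambda_*=\nu^{3/2}/s^2$, so that $k\le Cn\lambda_*$. Write $y=y_1+y_2$ and $v=v_1+v_2$, where $y_1$ and $v_1$ carry the first $k$ coordinates. By the definition of $M$, (4.9) and Lemma 4.4,
$$|v_1^*Sv_1|\le C\sqrt{\lambda_*}\,\|v\|^2=O(s\nu^{-1/4}),\qquad|v_2^*Sv_2|\le C\sqrt{g/\lambda_*}=O(s\nu^{-1/4}).$$
Also $\gamma=O(\nu/N)$, so $\gamma|v_i^*\hat Dv|=O(s^2/N)=o(s)$ for $i=1,2$.

Put $q=v_2^*Sv_1$. Multiplying $(Z-z)y$ by $y_1^*$ and by $y_2^*$ gives
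$$-\bar q=z\|y_1\|^2+o(s),\qquad q=z\|y_2\|^2+o(s).$$
Hence $\|y_1\|^2$ and $\|y_2\|^2$ both tend to $1/2$, and $|q|\sim s/2$. In particular $0<k<n$. On the other hand, Lemma 4.6 and (4.9) give
$$|q|=|y_2^*J_kv_1|\le(1+o(1))\sqrt{\nu/2}\,\|v\|\le(1+o(1))\frac{s}{2\sqrt{c\theta}}.$$
This contradicts $c\theta>1$.

Proposition 4.1 now gives $K_\epsilon^{\rm opt}\sim N\log n/(2\sqrt X)$, which is the stated limit. The parameter in the theorem has $c_n\to2\sqrt X$, so it attains the same limit. ∎

*Proof of Theorem 3.2.* Take $N=\tau n^{\alpha-1/2}$ and the standard embedding of $\mathbb C^n$ in $\ell^2$. Then $R_n\to R=P^{1/2}$ and $B_n=R_n(\sqrt n\,S/\tau)R_n$. Convergence in $\ell^1$ implies
$$\delta_r:=\sup_n\sum_{j>r/2}\frac1{n^\alpha\lambda_j}\to0\qquad(r\to\infty).$$
For fixed $r$ we have $\lambda_r\to0$, so Lemma 4.5 shows that $B_n^{[r]}\to B^{[r]}$ in distribution. It also gives $\mathbb E|S_{ij}|^2\le C/n$, whence $\mathbb E\|B_n-B_n^{[r]}\|_F^2\le C\delta_r$. Thus $B_n\to B$ in distribution in the Hilbert–Schmidt norm. After coupling, assumption 1 holds.

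For a unit vector $y$, put $h=\|R_ny\|^2$. Lemma 4.4 gives
$$|y^*B_ny|\le C\big(\sqrt r\,h+\sqrt{\delta_rh}\big)\qquad(r\le n).\tag{4.10}$$
Along a slow sequence at any level, (4.2) gives $N\sqrt h=O(s)$, so $h\to0$. Then (4.10) gives $|y^*B_ny|=o(\sqrt h)$. Therefore
$$|z|\le|y^*Zy|+o(s)=O(Nh)+o(N\sqrt h)+o(s)=o(s).$$
But $h\ge n^{-\alpha}/2$, so $s^2\ge n^{\alpha-1}/C\to\infty$, while $|z|\ge s-1$. This contradiction proves assumption 3.

The inequality (4.10) passes to the limit, for every $r$. Apply it to a unit eigenvector $y$ of $W=cP+B$, with eigenvalue $w=ch+y^*By\ne0$ and $h=\|Ry\|^2>0$. It shows that $|w|^2/\operatorname{Re}w$ is bounded over the nonzero eigenvalues and tends to zero as $w\to0$. So assumption 2 holds provided that $W$ has a nonzero eigenvalue for every $c>0$.

Suppose it has none for some $c>0$. The operator $W$ is Hilbert–Schmidt, so Lidskii's trace theorem gives $\operatorname{tr}W^2=\operatorname{tr}W^3=0$. Taking real parts,
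$$c^2\operatorname{tr}P^2=\sum_{i,j}|B_{ij}|^2,\qquad c^2\operatorname{tr}P^3=3\sum_{i,j}p_i|B_{ij}|^2.$$
Eliminating $c$ gives
$$\sum_{i,j}\big(\operatorname{tr}P^3-3p_i\operatorname{tr}P^2\big)\,p_ip_j\,|\Gamma_{ij}|^2=0.$$
For large $i<j$, the coefficient of $|\Gamma_{ij}|^2$ is positive. This variable has a density and is independent of the other entries on and above the diagonal. The last equation therefore has probability zero, and it does not involve $c$. Hence assumption 2 holds almost surely. Proposition 4.1 gives both limits, and $0<\Theta_*<\infty$.

It remains to show that $\Theta_*$ is not constant given $P$. By definition, $\Theta_*(P,aB)=a\Theta_*(P,B)$ for $a>0$. Let $|\Gamma_{12}|\to\infty$ with the other independent entries fixed. Every limit point $B_0$ of $B/|\Gamma_{12}|$ is nonzero and supported on the first two coordinates. The operator $cP+B_0$ has the eigenvalue $cp_3>0$, so $\Theta_*(P,B_0)>0$ by Lemma 4.2. By lower semicontinuity, $\Theta_*(P,B)\to\infty$. Thus the conditional law of $\Theta_*$ has unbounded support. ∎

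## Appendix A. Bounds without assumptions at the edge

The same lemmas determine the halting time up to a logarithmic factor for every spectrum whose variance is bounded below. This includes $\alpha<1$, where we do not prove a limit law. Let $g'=g$ in the complex case and $g'=g(1)$ in the real case.

**Proposition A.1.** *For $\sigma_0,\delta>0$ there are $C$ and $n_0$ with the following property. If $n\ge n_0$ and $\Lambda$ is deterministic with $\sigma_n\ge\sigma_0$, then with probability at least $1-\delta$, for all $0<\epsilon\le1/4$,*
$$C^{-1}\sqrt{g'/\lambda_1}\le K_\epsilon^{\rm opt}\le C\sqrt{g'/\lambda_1}\,\log\frac2{\epsilon\lambda_1}.$$

*Proof.* If $k=K_\epsilon(\omega)$, then (2.2) gives $\|G^k\|\le1/2$. Hence $(Z+I)/2=\sum_jG^j$ has norm at most $2k$. Applying its skew-Hermitian part to $e_1$ gives
$$16k^2\ge\frac1{\lambda_1}\sum_j\frac{|S_{j1}|^2}{\lambda_j}.$$
By Lemma 4.5, $\mathbb P(\sqrt n\,|S_{j1}|\le\eta)\le C\eta/\sigma_0+o(1)$, uniformly over the indices $j$ that occur in $g'$. Take $\eta$ small. By Markov's inequality, with probability at least $1-\delta/2$ the indices with $\sqrt n\,|S_{j1}|>\eta$ carry half of $g'$. The sum is then at least $\eta^2g'/2$, which proves the lower bound.

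For the upper bound, use Lemma 4.4 with $r=1$ in the complex case. In the real case use $r=2$, noting that $S_{11}=0$. Together with Lemma 4.3, this shows that, with probability at least $1-\delta/2$, every point of the numerical range of $Z$ has the form
$$z=\frac{\gamma d+ia}{h},\qquad\lambda_1\le h\le2,\qquad\frac{\sigma_0^2}4\le d\le2,\qquad a\in\mathbb R,\quad a^2\le Cg'h.$$
Take $\gamma=\sqrt{g'\lambda_1}$. Since $g'\ge1/4$,
$$t(z)=\frac{(h+\gamma d)^2+a^2}{2\gamma dh}\le\frac{Cg'}\gamma+1+\frac\gamma{\lambda_1}\le C\sqrt{g'/\lambda_1}=:T.$$
So the numerical range lies in the closed disc $|z+1|^2\le2T\operatorname{Re}z$. By the theorem of Okubo and Ando [OA75], $\|f(Z)\|$ is at most twice the maximum of $|f|$ on such a disc, for $f$ analytic near it. Taking $f=\mu^k$ gives $\|G^k\|\le2e^{-k/T}$, and (2.2) completes the proof. ∎

## References

[Dan45] H. E. Daniels, *The statistical theory of the strength of bundles of threads. I*, Proc. Roy. Soc. London A 183 (1945).

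[DMOT14] P. Deift, G. Menon, S. Olver and T. Trogdon, *Universality in numerical computations with random data*, Proc. Natl. Acad. Sci. USA 111 (2014).

[DT19] P. Deift and T. Trogdon, *The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic*, arXiv:1901.09007.

[HS10] B. Helffer and J. Sjöstrand, *From resolvent bounds to semigroup bounds*, arXiv:1001.4171.

[KV02] A. B. J. Kuijlaars and M. Vanlessen, *Universality for eigenvalue correlations from the modified Jacobi unitary ensemble*, Int. Math. Res. Not. (2002), no. 30.

[Mec19] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[MM17] E. S. Meckes and M. W. Meckes, *Random matrices with prescribed eigenvalues and expectation values for random quantum states*, arXiv:1711.02710.

[NEM94] P. Nevai, T. Erdélyi and A. P. Magnus, *Generalized Jacobi weights, Christoffel functions, and Jacobi polynomials*, SIAM J. Math. Anal. 25 (1994).

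[OA75] K. Okubo and T. Ando, *Constants related to operators of class $C_\rho$*, Manuscripta Math. 16 (1975).

[Osw94] P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing 52 (1994).

[OZ17] P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, Numer. Math. 135 (2017); arXiv:1510.04727.

[PMPP20] C. Paquette, B. van Merriënboer, E. Paquette and F. Pedregosa, *Halting time is predictable for large models: a universality property and average-case analysis*, arXiv:2006.04299.

[SY16] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, arXiv:1604.07130.

[You54] D. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc. 76 (1954).

[ZT19] Y. Zhang and T. Trogdon, *A probabilistic analysis of the Neumann series iteration*, arXiv:1909.07506.
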